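# Optimal rates for the loss of quantum discord under redistribution to many observers

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the environment $B$ of a quantum system $A$ is shared among $N$ observers, their best average mutual information with $A$ tends to the classical correlation, so that the quantum discord is lost. We determine the worst-case speed of this convergence, up to constant factors, when $B$ is unrestricted. If $A$ has dimension $2\le D\le N^{1-\delta}$, with $\delta>0$ fixed, the largest discord that can survive is of order $D/(N\ln N)$. If $A$ has energy levels growing as $j^\alpha$ and mean energy at most $E$ above the ground state, it is of order $E^{1/(1+\alpha)}(N\ln N)^{-\alpha/(1+\alpha)}$ as $N\to\infty$. For a harmonic oscillator this is $\sqrt{E/(N\ln N)}$. The lower bounds are attained by separable states built from weak thermal light and an $N$-splitter. The matching upper bounds come from an adaptive collective measurement of the fragments.

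## 1. Introduction

In Quantum Darwinism [1], observers learn about a system $A$ by collecting fragments of its environment $B$, and only classical information is expected to reach many of them. Quantum discord [2,3] makes this expectation precise. It is the difference $\mathcal D(A|B)=I(A:B)-J(A|B)$ between the mutual information and the classical correlation $J(A|B)$, the largest mutual information that $A$ can have with the outcome of a measurement on $B$.

Streltsov and Zurek [4] showed that, for pure states, no redistribution of $B$ to several parties does better on average than measuring $B$ and announcing the result. For mixed states of finite-dimensional systems, Brandão, Piani and Horodecki [5] proved that

$$\lim_{N\to\infty}\ \sup_{\Lambda}\ \frac1N\sum_{j=1}^N I(A:B_j)=J(A|B),\tag{1}$$

where $\Lambda$ runs over the channels from $B$ to $B_1\cdots B_N$. A two-sided version is given in [6]. Building on Knott *et al.* [7], Colafranceschi, Lami, Adesso and Tufarelli [8] extended (1) to infinite dimension under energy constraints on both $A$ and $B$. They also raised the question of optimal rates. Using an $N$-splitter, they showed that the channels to the fragments can stay at energy-constrained diamond distance $1/(2N)$ from all measure-and-prepare channels. They gave no corresponding lower bound for (1).

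The proofs of (1) in [5,8] combine a measure-and-prepare approximation with continuity of the entropy. Up to logarithms, they yield an error $N^{-1/6}$ in fixed finite dimensions and $N^{-1/26}$ for two oscillators. They also depend on the dimension or energy of $B$, although the environment is normally the large party. The sharper channel approximation of Qi and Ranard [9] retains this dependence. De Finetti theorems [10], including the recent optimal ones of Jeronimo, Wu and Xu [11], bound the distance to separable states. Through continuity of the entropy, even a distance of order $1/N$ would give only $(\ln N)/N$ in (1).

Here we find the optimal worst-case rate in (1) under constraints on $A$ alone. In dimension $2\le D\le N^{1-\delta}$ it is $D/(N\ln N)$, which for fixed $D$ is faster than $1/N$. For energy-constrained systems with polynomially growing spectrum it is slower than $1/N$, and we obtain both the exponent and the power of the logarithm. We also show that adding an energy constraint on an oscillator $B$, as in [8], cannot improve the rate beyond $1/(N\ln N)$.

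Section 2 contains the upper bound and Section 3 the example. They are combined in Section 4. Complete proofs are in the Appendices.

## 2. An upper bound that does not depend on the environment

Logarithms are natural and Hilbert spaces are separable. We consider states with $S(\rho_A)<\infty$. In the definition of $J$ it suffices to use measurements with finitely many outcomes.

**Definition 1.** The discord of $\rho_{AB}$ that *survives* redistribution to $N$ observers is

$$R_N(\rho)=\sup_\Lambda\frac1N\sum_{j=1}^N I(A:B_j)_{(\mathrm{id}\otimes\Lambda)(\rho)}-J(A|B)_\rho ,$$

where the fragments $B_j$ are arbitrary.

Thus $R_N\ge0$, and the least average loss of mutual information is $\mathcal D(A|B)-R_N$. Our bound is expressed through the spectrum of $\rho_A$.

**Definition 2.** For a state $\sigma$ with eigenvalues $\sigma_b$, let

$$m_\sigma(s)=\sum_b\min(\sigma_b,s),\qquad \epsilon_N=\frac1{N\ln N},\qquad \Theta_N(\sigma)=\sum_{i\ge0}(i+1)\,m_\sigma(2^{-i}\epsilon_N).$$

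The function $\Theta_N$ is concave in $\sigma$, and $\Theta_N\le4D\epsilon_N$ in dimension $D$.

**Theorem 3.** *For every $0<\delta<1$ there are constants $C$ and $N_0$ with the following property. Let $N\ge N_0$, let $A$ have dimension $D\le N^{1-\delta}$, and let $B$ be arbitrary. Then every state $\rho_{AB}$ satisfies*

$$R_N(\rho)\le C\left[\Theta_N(\rho_A)+D\,N^{-1-\delta/200}\right].\tag{2}$$

In particular, in this range of $D$ and $N$, every state of $AB_1\cdots B_N$ obeys the monogamy inequality

$$\frac1N\sum_jI(A:B_j)\le J(A|B_1\cdots B_N)+C_\delta\,\frac{D}{N\ln N}.\tag{3}$$

*Outline of the proof.* We may take the state to be symmetric in the fragments. Let $J_k=J(A|B_1\cdots B_k)$. The main step is a weaker inequality,

$$I(A:B_1)\le C\,n\max_{k\le n}\frac{J_k}{k}+(\text{the error in (2), with $n$ in place of $N$}).\tag{4}$$

To prove it, we use Frenkel's integral formula [12,13] to express $I(A:B_1)$ through bounded tests. We estimate each test by a joint measurement of Arthurs–Kelly type [14] on $k$ fragments. This exploits the fact that averaged observables can be measured with little disturbance [15]. The dominant tests involve eigenvalues of $\rho_A$ near $1/n$, and the relative entropy is more sensitive to such tests by a factor $\ln n$.

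Inequality (4) says that a remaining deficit of information can be reduced at a definite rate per measured fragment. Repeating the measurement adaptively therefore turns (4) into (2), much as in boosting [16]. Conditioning on measured fragments through the chain rule is an idea taken from [17,5]. See Appendix A. ∎

**Remark 4.** Some restriction on $D$ is needed in (3), as antisymmetric states show (compare [10]). Let $AB_1\cdots B_N$ be maximally mixed on the antisymmetric subspace of $(\mathbb C^D)^{\otimes(N+1)}$. Then $I(A:B_j)\ge\ln2$. By the Pauli principle, every conditional state of $A$ is at most $\mathbb 1/(D-N)$, so $J\le\ln\frac D{D-N}$. For $D=4N$ this gives $R_N\ge\ln\frac32$.

## 3. A lower bound from thermal light on an $N$-splitter

Let $|z\rangle$ denote a coherent state, and consider the separable two-mode state

$$\vartheta=\int\frac{d^2z}{\pi a}\,e^{-|z|^2/a}\ |z\rangle\langle z|_A\otimes|\sqrt Nz\rangle\langle\sqrt Nz|_B,\qquad a=\frac{\ln2}{N\ln N}.\tag{5}$$

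We redistribute $B$ with the $N$-splitter of [8]. The result is thermal light divided equally among $N+1$ ports, one of which is $A$.

**Proposition 5.** *Fix $0<\delta<1$. As $N\to\infty$, uniformly in $1\le M\le N^{1-\delta}$,*

$$R_N(\vartheta^{\otimes M})\ge\left((\ln2)^2-o(1)\right)\frac M{N\ln N}.\tag{6}$$

*The same bound holds for a separable state in which $A$ has dimension $M+1$ and $M$ eigenvalues of $\rho_A$ are at most $a$.*

*Outline of the proof.* Each fragment has mutual information $(2\ln2-o(1))\,a$ with $A$ per mode. The best measurement on all of $B$ gives only about $Na^2\ln(1/a)\approx a\ln2$ per mode. We obtain this from the Gaussian minimum output entropy theorem [18], following the approach to Gaussian discord of Pirandola *et al.* [19]. Finally, $A$ can be restricted to at most one photon at negligible cost. See Appendix B. ∎

**Remark 6.** For $M=1$, both $A$ and $B$ are single oscillators, with mean photon numbers $a$ and $Na$ tending to zero. The state therefore meets any fixed pair of energy constraints above the ground energies once $N$ is large. Hence the infinite-dimensional version of (1) in [8] admits no uniform error bound of order $o(1/(N\ln N))$.

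## 4. Optimal rates in finite and infinite dimension

**Corollary 7.** *In both statements the supremum is over all systems $B$ and all states $\rho_{AB}$ meeting the stated constraint.*

*(i) Fix $0<\delta<1$. As $N\to\infty$, uniformly in $2\le D\le N^{1-\delta}$,*

$$\left((\ln2)^2-o(1)\right)\frac{D-1}{N\ln N}\le\sup_{\dim A=D}R_N(\rho)\le C_\delta\,\frac D{N\ln N}.$$

*(ii) Let $H=\sum_jf_j|j\rangle\langle j|$ act on $A$, with $0=f_0\le f_1\le\cdots$. Suppose that, for some $\alpha>0$, the ratio $f_j/j^\alpha$ lies between two positive constants for large $j$. There are $c,C>0$, depending only on $H$, such that for every $E>0$ and $N\ge N_0(H,E)$,*

$$c\,\frac{E^{1/(1+\alpha)}}{(N\ln N)^{\alpha/(1+\alpha)}}\le\sup_{\mathrm{Tr}\rho_AH\le E}R_N(\rho)\le C\,\frac{E^{1/(1+\alpha)}}{(N\ln N)^{\alpha/(1+\alpha)}}.$$

*Outline of the proof.* Each level of $A$ with population about $\epsilon_N$ can contribute about $\epsilon_N$. Energy $E$ suffices to populate about $(E/\epsilon_N)^{1/(1+\alpha)}$ levels in this way. See Appendix C. ∎

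*Case $f_j=j$ (harmonic oscillator).* The optimal rate is $\sqrt{E/(N\ln N)}$.

*Case $f_j\sim j^2$ (particle in a box).* The optimal rate is $E^{1/3}(N\ln N)^{-2/3}$.

*Case of $\ell$ oscillators.* Here $\alpha=1/\ell$, and for fixed $\ell$ the optimal rate is $\left(E^\ell/(N\ln N)\right)^{1/(\ell+1)}$.

## 5. Conclusions and Outlook

A dimension or energy constraint on the observed system is enough to force the loss of discord, whatever the size of the environment. In the regimes of Corollary 7, weak thermal light and a passive splitter are the worst case up to constants, so entanglement is not needed to attain the slowest rate.

Three questions remain open. The first is whether $(\ln2)^2$ is the exact constant in Corollary 7(i). The second is the crossover to $D\propto N$. The third is the exact rate when $B$ is also energy constrained. For two oscillators, our results place it between $1/(N\ln N)$ and $(N\ln N)^{-1/2}$.

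## References

[1] W. H. Zurek, *Nat. Phys.* **5**, 181 (2009).

[2] H. Ollivier and W. H. Zurek, *Phys. Rev. Lett.* **88**, 017901 (2001).

[3] L. Henderson and V. Vedral, *J. Phys. A* **34**, 6899 (2001).

[4] A. Streltsov and W. H. Zurek, *Phys. Rev. Lett.* **111**, 040401 (2013).

[5] F. G. S. L. Brandão, M. Piani and P. Horodecki, *Nat. Commun.* **6**, 7908 (2015).

[6] W. Xie, K. Fang, X. Wang and R. Duan, *Phys. Rev. A* **96**, 022302 (2017).

[7] P. A. Knott, T. Tufarelli, M. Piani and G. Adesso, *Phys. Rev. Lett.* **121**, 160401 (2018).

[8] E. Colafranceschi, L. Lami, G. Adesso and T. Tufarelli, *Refined diamond norm bounds on the emergence of objectivity of observables*, arXiv:2003.08153.

[9] X.-L. Qi and D. Ranard, *Quantum* **5**, 555 (2021).

[10] M. Christandl, R. König, G. Mitchison and R. Renner, *Commun. Math. Phys.* **273**, 473 (2007).

[11] F. G. Jeronimo, P. Wu and H. Xu, *Optimal quantum de Finetti theorems via argmax rounding*, arXiv:2608.02590.

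[12] P. E. Frenkel, *Quantum* **7**, 1102 (2023).

[13] A. Jenčová, *Recoverability of quantum channels via hypothesis testing*, arXiv:2303.11707.

[14] E. Arthurs and J. L. Kelly, *Bell Syst. Tech. J.* **44**, 725 (1965).

[15] D. Poulin, *Phys. Rev. A* **71**, 022102 (2005).

[16] R. E. Schapire, *Mach. Learn.* **5**, 197 (1990).

[17] F. G. S. L. Brandão and A. W. Harrow, *Commun. Math. Phys.* **353**, 469 (2017).

[18] V. Giovannetti, A. S. Holevo and R. García-Patrón, *Commun. Math. Phys.* **334**, 1553 (2015); arXiv:1312.2251.

[19] S. Pirandola, G. Spedalieri, S. L. Braunstein, N. J. Cerf and S. Lloyd, *Phys. Rev. Lett.* **113**, 140405 (2014).

[20] A. Lesniewski and M. B. Ruskai, *J. Math. Phys.* **40**, 5702 (1999).

[21] R. L. Frank, M. Lewin, E. H. Lieb and R. Seiringer, *Duke Math. J.* **162**, 435 (2013).

## Appendix A. Proof of Theorem 3

In Sections A.1–A.3 all systems are finite-dimensional, $\dim A=D$, and the state of $AB_1\cdots B_n$ is invariant under permutations of the fragments. Write

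$$\rho=\rho_{AB_1},\quad\sigma=\rho_A,\quad\beta=\rho_{B_1},\quad\Delta=\rho-\sigma\otimes\beta,\quad\eta=\|\Delta\|_1,\quad m=m_\sigma,$$

$$I=I(A:B_1),\qquad J_k=J(A|B_1\cdots B_k),\qquad r=\max_{1\le k\le n}J_k/k.$$

A *test* is a Hermitian operator $\xi$ on $AB_1$ with $\|\xi\|\le1$. The letter $C$ denotes constants that depend at most on $\delta$.

### A.1. Estimating a test by a collective measurement

The first lemma follows from a standard quadratic representation of the relative entropy [20].

**Lemma A1.** *For states $\omega,\sigma$, any operator $W$ and $t\ge1$,*

$$S(\omega\|\sigma)\ge\tfrac14\ln(1+t)\left[2\,\mathrm{Re}\,\mathrm{Tr}(\omega-\sigma)W-\mathrm{Tr}\,\omega W^\dagger W-t\,\mathrm{Tr}\,\sigma WW^\dagger\right].$$

*Proof.* Let $\omega=\sum_i\omega_i|\psi_i\rangle\langle\psi_i|$ and $\sigma=\sum_b\sigma_b|b\rangle\langle b|$. Omitting terms with $\omega_i=\sigma_b=0$, set

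$$\chi_y=\sum_{i,b}\frac{(\omega_i-\sigma_b)^2}{\omega_i+y\sigma_b}|\langle\psi_i|b\rangle|^2.$$

Partial fractions give $S(\omega\|\sigma)=\int_0^\infty\chi_y\,y(1+y)^{-2}dy$. Completing the square in each entry $\langle b|W|\psi_i\rangle$ shows that the bracket is at most $\chi_t$. Finally, $\chi_y\ge\chi_t\ge0$ for $y\le t$, and

$$\int_0^t\frac{y\,dy}{(1+y)^2}=\ln(1+t)-\frac t{1+t}\ge\tfrac14\ln(1+t).\qquad∎$$

Suppose that a measurement on $k$ fragments has outcome $Z$ and leaves $A$ in the state $\sigma_Z$. Then $\mathbb E\,S(\sigma_Z\|\sigma)\le J_k\le kr$. This also holds for continuous outcomes, by binning the values of $\sigma_Z$. Average Lemma A1 for a family $W_Z$ and optimise over a common complex factor. This gives

$$\left|\mathbb E\,\mathrm{Tr}(\sigma_Z-\sigma)W_Z\right|^2\le\frac{4kr}{\ln(1+t)}\ \mathbb E\left[\mathrm{Tr}\,\sigma_ZW_Z^\dagger W_Z+t\,\mathrm{Tr}\,\sigma W_ZW_Z^\dagger\right].\tag{A1}$$

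**Lemma A2.** *Let $\Pi$ and $Q$ be spectral projectors of $\sigma$, and let $\xi=\Pi\xi\Pi$ be a test. Let $d,v,V>0$ satisfy*

$$\mathrm{rank}\,\Pi\le d,\qquad\mathrm{Tr}(\sigma\otimes\beta)\xi^2\le v,\qquad\mathrm{Tr}(\mathbb 1\otimes\beta)\xi^2\le V.$$

*Then, for every integer $1\le k\le n$ and every $t\ge1$,*

$$|\mathrm{Tr}\,\Delta Q\xi|\le\frac{\eta\,d^{3/2}}{2k\sqrt V}+\left(\frac{24\,r}{\ln(1+t)}\left[k(\eta+tv)+(1+t\,\mathrm{Tr}\,Q\sigma)\sqrt{dV}\right]\right)^{1/2}.\tag{A2}$$

*Proof.* Expand $\xi=\sum_le_l\otimes X_l$ in a Hermitian, Hilbert–Schmidt orthonormal basis $\{e_l\}$ of operators on the range of $\Pi$. Then $\sum_le_l^2\le d$ and $\sum_lX_l^2=\mathrm{Tr}_A\xi^2\le d$.

For each $l$, introduce a pointer in a centred pure Gaussian state with $\langle\hat q_l^2\rangle=\nu$ and $\langle\hat p_l^2\rangle=1/(4\nu)$, where $\nu=\sqrt{V/d}/k$. Angle brackets denote the expectation over the pointers. Apply

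$$U=\exp\Big(-i\sum_{j\le k}Y_j\Big),\qquad Y_j=\frac1k\sum_l\hat p_lX_l^{(j)},$$

read the positions $q_l$, and output the matrix $Z=\sum_lq_le_l$. This defines a POVM $\mathsf M$ on $B_1\cdots B_k$. Let $\xi_j$ be the copy of $\xi$ on $AB_j$. In the momentum representation, Duhamel's formula gives

$$U^\dagger\Big(\sum_l\hat q_le_l\Big)U=\sum_l\hat q_le_l+\frac1k\sum_j\int_0^1e^{ihY_j}\xi_je^{-ihY_j}\,dh.\tag{A3}$$

Moreover, $\langle Y_j^2\rangle=\lambda\,\mathrm{Tr}_A\xi_j^2$ with $\lambda=\sqrt{d/V}/(4k)$.

*First moment.* By (A3), $\int Z\otimes\mathsf M(dZ)=\frac1k\sum_j\xi'_j$, where $\xi'=\int_0^1\langle e^{ihY}\xi e^{-ihY}\rangle dh$. Write $e^{-ihY}=\mathbb 1+G$. The momentum distribution is symmetric, so

$$\|\langle G\rangle\|=\|\langle\mathbb 1-\cos hY\rangle\|\le\lambda d/2.$$

Also $\|\langle G^\dagger\xi G\rangle\|\le\|\langle G^\dagger G\rangle\|\le\lambda d$. Hence $\|\xi'-\xi\|\le2\lambda d$.

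*Second moment.* For a vector $\Psi$ with the pointers in their initial state,

$$\|\xi_je^{-ihY_j}\Psi\|\le\|\xi_j\Psi\|+\|Y_j\Psi\|.$$

The triangle and Cauchy–Schwarz inequalities applied to (A3) now give

$$\int Z^2\otimes\mathsf M(dZ)\le3\Big[\nu d+\frac1k\sum_j\left(\xi_j^2+\lambda\,\mathbb 1\otimes\mathrm{Tr}_A\xi_j^2\right)\Big].$$

Evaluate this on $\rho_{AB_1\cdots B_k}$ and on $Q\sigma\otimes\rho_{B_1\cdots B_k}$. Since $\mathrm{Tr}\,\rho\xi^2\le v+\eta$ and $\nu d+\lambda V\le2\sqrt{dV}/k$, we obtain

$$\mathbb E\,\mathrm{Tr}\,\sigma_ZZ^2\le3\Big[v+\eta+\frac{2\sqrt{dV}}k\Big],\qquad\mathbb E\,\mathrm{Tr}\,Q\sigma Z^2\le3\Big[v+\frac{2\sqrt{dV}}k\,\mathrm{Tr}\,Q\sigma\Big].$$

Use (A1) with $W_Z=QZ$. Its left side is $|\mathrm{Tr}\,\Delta Q\xi'|^2$, and replacing $\xi'$ by $\xi$ changes this trace by at most $2\lambda d\eta$. ∎

If $D\le n$, take $\xi=\mathrm{sgn}\,\Delta$, $\Pi=Q=\mathbb 1$, $d=V=k=D$ and $v=t=1$. The first term in (A2) is then $\eta/2$, so

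$$\eta\le C\sqrt{rD}.\tag{A4}$$

### A.2. Expressing the mutual information through tests

Frenkel's formula [12], in the form of [13, Corollary 1], says that states with $\omega\le\lambda\omega'$ satisfy

$$S(\omega\|\omega')=\int_0^\lambda\mathrm{Tr}(\omega-s\omega')_-\,\frac{ds}s+\ln\lambda+1-\lambda.$$

Apply it with $\lambda=D^2$ to the pairs $(\rho,\frac{\mathbb 1}D\otimes\beta)$ and $(\sigma,\frac{\mathbb 1}D)$, subtract, and rescale $s$. The operators $\rho-s\mathbb 1\otimes\beta$ and $\sigma-s$ have equal trace, so negative parts may be replaced by positive parts. The result is

$$I=\int_0^DF(s)\,\frac{ds}s,\qquad F(s)=\mathrm{Tr}(\rho-s\mathbb 1\otimes\beta)_+-\mathrm{Tr}(\sigma-s)_+.\tag{A5}$$

Here $F\ge0$ by monotonicity under the partial trace, and $F(s)\le1-\mathrm{Tr}(\sigma-s)_+=m(s)$.

**Lemma A3.** *For every $s>0$ there is a test $\xi$ such that*

$$\int_s^{2s}F(y)\,\frac{dy}y\le\mathrm{Tr}\,\Delta\xi$$

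*and, for every $\ell\ge1$,*

$$\mathrm{Tr}\left[(\sigma+s)\otimes\beta\right]\xi^2\le C\left[\ell\,\mathrm{Tr}\,\Delta\xi+e^{-2\ell}m(s)\right].$$

*Proof.* Let $P_y$ and $P_y^0$ project onto the strictly positive parts of $\rho-y\mathbb 1\otimes\beta$ and $(\sigma-y)\otimes\mathbb 1$. Put $\zeta_y=P_y-P_y^0$. Since $\mathrm{Tr}\,\Delta P_y^0=0$,

$$F(y)=\mathrm{Tr}\,\Delta\zeta_y+\mathrm{Tr}\left[(\sigma-y)\otimes\beta\right]\zeta_y.$$

We use an identity familiar from perturbations of a Fermi sea [21]. The block $\langle b|\zeta_y|b\rangle$ equals $-\langle b|\zeta_y^2|b\rangle$ if $\sigma_b>y$ and $+\langle b|\zeta_y^2|b\rangle$ otherwise, as one sees by expanding the square. Thus

$$\mathrm{Tr}\,\Delta\zeta_y=F(y)+\sum_b|\sigma_b-y|\,w_b(y)^2,\qquad w_b(y)=\left\|\zeta_y\left(|b\rangle\langle b|\otimes\beta^{1/2}\right)\right\|_2\le1.$$

Take $\xi=\frac1s\int_s^{2s}\zeta_y\,dy$. The first claim follows, and so does

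$$\sum_bh_b\le\mathrm{Tr}\,\Delta\xi,\qquad h_b=\frac1s\int_s^{2s}|\sigma_b-y|\,w_b(y)^2dy.$$

By the triangle inequality, the left side of the second claim is at most $\sum_b(\sigma_b+s)\bar w_b^2$, where $\bar w_b=\frac1s\int_s^{2s}w_b(y)\,dy$.

If $\sigma_b\notin[s/2,4s]$, then $|\sigma_b-y|\ge(\sigma_b+s)/3$, so $(\sigma_b+s)\bar w_b^2\le3h_b$.

There are at most $2m(s)/s$ other indices. For these, split the integral at $|\sigma_b-y|=se^{-\ell}$ and use Cauchy–Schwarz on the outer part:

$$\bar w_b\le2e^{-\ell}+\sqrt{2(\ell+\ln3)\,h_b/s}.$$

Since $\sigma_b+s\le5s$ for such indices, summing proves the second claim. ∎

### A.3. The weak inequality

Fix $0<\delta<1$ and assume $D\le n^{1-\delta}$, with $n$ sufficiently large in terms of $\delta$. Set

$$\gamma=\frac\delta{100},\qquad\epsilon=\epsilon_n,\qquad u=\frac Dn,\qquad\Xi_n(\sigma)=\Theta_n(\sigma)+Dn^{-1-\gamma},\qquad\Gamma=nr+\Xi_n(\sigma).$$

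These definitions and (A4) give

$$\Gamma\ge un^{-\gamma},\qquad m(\epsilon)\le\Gamma,\qquad r\le\Gamma/n,\qquad\eta\le C\sqrt{\Gamma u}.\tag{A6}$$

**Lemma A4.** *Suppose that $\Gamma\le un^\gamma$. Let $1\le x\le n^\gamma$ and $\Gamma n^{-\gamma}\le v\le\Gamma n^\gamma$, and put $\mu=m(\epsilon/\sqrt x)$. Every test with $\mathrm{Tr}[(\sigma+x\epsilon)\otimes\beta]\xi^2\le v$ satisfies*

$$\mathrm{Tr}\,\Delta\xi\le C\left[\sqrt{\mu v}+\mu+x^{-1/8}\Gamma^{3/4}v^{1/4}\right].$$

*Proof.* Call such a test admissible. Admissibility is preserved by squaring and by compression with spectral projectors of $\sigma$.

Let $\Pi$ project onto the eigenvalues $\sigma_b>\epsilon/\sqrt x$, and let $Q$ project onto the eigenvalues $\sigma_b\le n^{-1+\delta/4}$. Choose

$$d=\frac{\sqrt x\,\Gamma}\epsilon,\qquad V=\frac v{x\epsilon},\qquad k=\lceil n^{1-\delta/2}\rceil.$$

By (A6), $\mathrm{rank}\,\Pi\le d$. For large $n$ we also have

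$$d\le Dn^{2\gamma},\quad V\ge Dn^{-3\gamma},\quad v\le un^{2\gamma},\quad\eta\le un^\gamma,\quad r\le un^{\gamma-1},\quad D/k\le n^{-\delta/2}.$$

For admissible $\xi$, put $\xi_0=\Pi\xi\Pi$ and decompose

$$\mathrm{Tr}\,\Delta\xi_0=2\,\mathrm{Re}\,\mathrm{Tr}\,\Delta Q\xi_0-\mathrm{Tr}\,\Delta Q(Q\xi_0Q)+\mathrm{Tr}\,\Delta\,Q^\perp\xi_0Q^\perp.$$

*The first two terms.* Apply (A2) to $\xi_0$ and to $Q\xi_0Q$, with $t=n^{\delta/4}$. Then $t\,\mathrm{Tr}\,Q\sigma\le1$, and

$$\frac{\eta d^{3/2}}{k\sqrt V}\le un^{6\gamma-\delta/2},\qquad rk(\eta+tv)\le4u^2n^{3\gamma-\delta/4}.$$

The main contribution, in which the logarithm is gained, is

$$\frac{r\sqrt{dV}}{\ln(1+t)}\le\frac4\delta\,\Gamma\epsilon\sqrt{dV}=\frac4\delta\,x^{-1/4}\Gamma^{3/2}v^{1/2}.$$

*The third term.* Since $Q^\perp\le n^{1-\delta/4}\sigma$, we may use $V'=Dn^{2\gamma-\delta/4}$ in place of $V$ for the test $Q^\perp\xi_0Q^\perp$. Apply (A2) with $t=1$ and with the identity in place of $Q$. The bound on $rk(\eta+tv)$ still holds, and

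$$\frac{\eta d^{3/2}}{k\sqrt{V'}}\le un^{3\gamma-3\delta/8},\qquad r\sqrt{dV'}\le u^2n^{3\gamma-\delta/8}.$$

As $\delta=100\gamma$, all contributions to $\mathrm{Tr}\,\Delta\xi_0$ other than the main one are at most $Cun^{-4\gamma}$. On the other hand, $x^{-1/8}\Gamma^{3/4}v^{1/4}\ge un^{-2\gamma}$. Therefore

$$\mathrm{Tr}\,\Delta\xi_0\le Cx^{-1/8}\Gamma^{3/4}v^{1/4}.$$

*Removing $\Pi$.* Let $T$ be the supremum of $\mathrm{Tr}\,\Delta\xi$ over admissible tests. Since $\xi^2$ is admissible, $\mathrm{Tr}\,\rho\xi^2\le v+T$. We also have $\mathrm{Tr}\,\sigma\Pi^\perp\le\mu$ and

$$\xi-\xi_0=\Pi^\perp\xi+\xi\Pi^\perp-\Pi^\perp\xi\Pi^\perp.$$

Cauchy–Schwarz in the states $\rho$ and $\sigma\otimes\beta$ gives

$$T\le4\sqrt{\mu(v+T)}+2\mu+Cx^{-1/8}\Gamma^{3/4}v^{1/4}.$$

The inequality $4\sqrt{\mu T}\le T/2+8\mu$ completes the proof. ∎

**Lemma A5.** *There is a positive integer $C_0$, depending only on $\delta$, such that for all large $n$ and $D\le n^{1-\delta}$,*

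$$I\le C_0\left[nr+\Xi_n(\sigma)\right].$$

*Proof.* Since $F\le m$, the part of (A5) with $s\le\epsilon$ is at most $\Theta_n(\sigma)\le\Gamma$. For integers $0\le i\le3\log_2n$, let $\xi^{(i)}$ be the test of Lemma A3 at $s=2^i\epsilon$. These dyadic intervals cover $[\epsilon,D]$, so

$$I\le\Gamma+\sum_i\mathrm{Tr}\,\Delta\xi^{(i)}.$$

If $\Gamma\ge un^\gamma$, each of the $O(\ln n)$ terms is at most $\eta\le C\Gamma n^{-\gamma/2}$, and we are done.

Otherwise, set $y_i=\mathrm{Tr}\,\Delta\xi^{(i)}+\Gamma/(i+1)^2$. Use Lemma A3 with $\ell=i+1$, together with $m(2^i\epsilon)\le2^i\Gamma$. It gives, with a constant $C\geq 1$,

$$\mathrm{Tr}\left[(\sigma+2^i\epsilon)\otimes\beta\right](\xi^{(i)})^2\le v_i:=C(i+1)y_i.$$

By (A6), $0\le\mathrm{Tr}\,\Delta\xi^{(i)}\le\eta\le C\Gamma n^{\gamma/2}$. Hence $\Gamma n^{-\gamma}\le v_i\le\Gamma n^\gamma$ for large $n$.

Apply Lemma A4 with $x_i=2^{\gamma i/3}\le\min(2^i,n^\gamma)$ and $\mu_i=m(2^{-\gamma i/6}\epsilon)$:

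$$y_i\le C\left[\sqrt{(i+1)\mu_iy_i}+\mu_i+x_i^{-1/8}\Gamma^{3/4}\left((i+1)y_i\right)^{1/4}\right]+\frac\Gamma{(i+1)^2}.$$

By Young's inequality,

$$y_i\le C\left[(i+1)\mu_i+(i+1)^{1/3}x_i^{-1/6}\,\Gamma+\frac\Gamma{(i+1)^2}\right].$$

Grouping the indices by the value of $\lfloor\gamma i/6\rfloor$ shows that $\sum_i(i+1)\mu_i\le C\Theta_n(\sigma)$. The other two series converge. Thus $\sum_iy_i\le C\Gamma$. ∎

### A.4. Adaptive repetition

Suppose that some fragments of a symmetric state have been measured, with record $Z$. The conditional states are symmetric in the remaining fragments. For any remaining fragment $B_j$, the chain rule and concavity give

$$I(A:B_j|Z)\ge I-I(A:Z),\qquad\mathbb E\,\Xi_n(\sigma_Z)\le\Xi_n(\sigma).\tag{A7}$$

**Lemma A6.** *With $n$, $D$ and $C_0$ as in Lemma A5, every symmetric state with at least $(C_0+1)n$ finite-dimensional fragments satisfies*

$$J_{(C_0+1)n}\ge\tfrac12\left[I-C_0\Xi_n(\sigma)\right].$$

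*Proof.* Put $X=I-C_0\Xi_n(\sigma)$ and $\theta_K=\exp[-(K-n)_+/(C_0n)]$. We show by induction on $K$ that $J_K\ge(1-\theta_K)X$ for every symmetric state with $K$ fragments. This is trivial if $K\le n$ or $X\le0$.

In the remaining case, Lemma A5 provides $k\le n$ with $J_k\ge kX/(C_0n)$. Measure $k$ fragments optimally, and apply the induction hypothesis to each conditional state. By (A7),

$$J_K\ge J_k+(1-\theta_{K-k})(X-J_k).$$

Therefore

$$X-J_K\le\theta_{K-k}(X-J_k)\le\theta_{K-k}\,e^{-k/(C_0n)}X\le\theta_KX.$$

For $K=(C_0+1)n$ we have $\theta_K=1/e<1/2$. ∎

*Proof of Theorem 3.* Fix a channel $\Lambda$. Further processing of its output cannot increase $J$. By lower semicontinuity of the mutual information, we may therefore truncate the fragments to a common finite dimension.

Next, permute the fragments at random and attach to each its original label. The state becomes symmetric, and $I=I(A:B_1)$ equals the original average. It suffices to bound $I-J_N$.

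Use Lemma A6 with $\delta/2$ in place of $\delta$, so that $\gamma=\delta/200$. Let $L=\lceil3\log_2N\rceil$ and

$$n_i=\left\lfloor\frac N{2(C_0+1)i^2}\right\rfloor,\qquad1\le i\le L.$$

For large $N$, every $n_i$ is large and $D\le n_i^{1-\delta/2}$. Disjoint blocks of sizes $(C_0+1)n_i$ fit among the first $N-1$ fragments.

Measure the blocks in the order $i=L,\dots,1$, each optimally given the earlier outcomes. Let $Z_i$ be the record just before block $i$, let $Z_0$ be the final record, and put $G_i=I-I(A:Z_i)$. Lemma A6 and (A7) give

$$G_{i-1}\le\tfrac12G_i+\tfrac12C_0\Xi_{n_i}(\sigma).$$

Since $G_L=I\le2\ln D$,

$$I-J_N\le G_0\le2N^{-3}\ln D+C_0\sum_{i=1}^L2^{-i}\,\Xi_{n_i}(\sigma).$$

Finally, $\epsilon_{n_i}\le Ci^2\epsilon_N$, and $m(\lambda s)\le\lambda m(s)$ for $\lambda\ge1$. Hence $\Xi_{n_i}\le Ci^4\,\Xi_N$, which proves (2). ∎

## Appendix B. Properties of the thermal example

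### B.1. Truncating the system

Let $\Pi$ project onto the span of a set of eigenvectors of $\rho_A$ that includes a vector $|0\rangle$. Define the channel

$$\mathcal T(X)=\Pi X\Pi+\mathrm{Tr}(\Pi^\perp X)\,|0\rangle\langle0|.$$

Let $p$ be the sum of the omitted eigenvalues $\sigma_b$, and put

$$S_{\rm tail}=-(1-p)\ln(1-p)-\sum_{b\text{ omitted}}\sigma_b\ln\sigma_b.$$

**Lemma B1.** $\left|R_N(\rho)-R_N\big((\mathcal T\otimes\mathrm{id})\rho\big)\right|\le2S_{\rm tail}$.

*Proof.* The isometry $\psi\mapsto\Pi\psi\otimes|0\rangle+|0\rangle\otimes\Pi^\perp\psi$ from $A$ to $A'A''$ dilates $\mathcal T$, and $S(A'')=S_{\rm tail}$. For any system $X$,

$$0\le I(A:X)-I(A':X)=I(A'':X|A')\le2S(A'').$$

Both terms in the definition of $R_N$ thus decrease by an amount in $[0,2S_{\rm tail}]$. ∎

### B.2. Proof of Proposition 5

Let $g(y)=(1+y)\ln(1+y)-y\ln y$ be the entropy of a thermal state with mean photon number $y$.

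*Information in a fragment.* Send each of the $M$ modes of $B$ through an $N$-splitter. In each mode, $AB_j$ is then a Gaussian mixture of the states $|z\rangle|z\rangle$. A balanced beam splitter turns this into a thermal state of mean $2a$ and a vacuum. Hence

$$I(A:B_j)=M\left[2g(a)-g(2a)\right]=Ma\left[2\ln2+O(a)\right].\tag{B1}$$

*Information from a measurement.* Put $a'=a/(1+Na)$ and $\kappa=Na'<1$. Let $\hat n$ be the total photon number, and write $z=\sqrt{a'}\,w$ for $z\in\mathbb C^M$. Then

$$\kappa^{\hat n/2}|w\rangle=e^{-|z|^2/(2a)}\,|\sqrt Nz\rangle.$$

It follows that a POVM element $\Omega\neq0$ on $B$ leaves $A$ in the state $\Phi(\omega)$, where

$$\omega\propto\kappa^{\hat n/2}\,\Omega\,\kappa^{\hat n/2},\qquad\Phi(\omega)=\int\frac{d^{2M}w}{\pi^M}\,\langle w|\omega|w\rangle\ |\sqrt{a'}w\rangle\langle\sqrt{a'}w|.$$

The state $\omega$ has finite second moments, and $\Phi$ is a gauge-covariant Gaussian channel. By [18], the vacuum minimises the output entropy of any multimode gauge-covariant Gaussian channel among inputs with finite second moments. Here the vacuum output is thermal with mean $a'$ in each mode, so $S(\Phi(\omega))\ge Mg(a')$. By concavity of $g$,

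$$J(A|B)\le M\left[g(a)-g(a')\right]\le MNa^2\ln(1+N+1/a)=Ma\left[\ln2+o(1)\right].\tag{B2}$$

Subtracting (B2) from (B1) proves (6).

*Finite dimension.* Apply Lemma B1, with $\Pi$ the projector onto the states of $A$ with at most one photon and $|0\rangle$ the vacuum. An eigenvalue of $\rho_A$ with $n$ photons has

$$-\ln\sigma_b=M\ln(1+a)+n\ln(1+1/a).$$

Since $Ma\le1$ and only $n\ge2$ is omitted,

$$S_{\rm tail}\le\left[1+\ln(1+1/a)\right]\mathbb E\,n(n-1)=\left[1+\ln(1+1/a)\right]M(M+1)a^2=Ma\cdot O(M/N).$$

This is $o(Ma)$. The truncated state is separable, its $A$ system has dimension $M+1$, and its $M$ one-photon eigenvalues are at most $a$. ∎

## Appendix C. Proof of Corollary 7

Part (i) follows from Proposition 5 with $M=D-1$, and from Theorem 3 with $\Theta_N\le4D\epsilon_N$.

For the lower bound in (ii), take $M=\lfloor c(E/a)^{1/(1+\alpha)}\rfloor$. Embed the finite-dimensional state of Proposition 5 in the levels $0,\dots,M$ of $H$, with the vacuum at level $0$. Its energy is at most

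$$a\sum_{j\le M}f_j\le CaM^{1+\alpha}\le E,$$

provided $c$ is small enough in terms of $H$. Put $\delta=\alpha/(2+2\alpha)$, so that $1/(1+\alpha)=1-2\delta$. For large $N$ we have $1\le M\le N^{1-\delta}$, and (6) gives the claim.

For the upper bound, order the eigenvalues of $\rho_A$ as $\sigma_0\ge\sigma_1\ge\cdots$. Ky Fan's principle gives $\sum_jf_j\sigma_j\le E$. With the same $\delta$, apply Lemma B1 to the leading

$$D=\lceil N^{1-2\delta+\delta/400}\rceil$$

eigenvectors, with $|0\rangle$ the first of them. For large $N$ we have $D\le N^{1-\delta}$. The inequality $-y\ln y\le-y\ln q+q$, used with $q=j^{-1-\alpha}$, yields

$$S_{\rm tail}\le\frac E{f_D}+\sum_{j\ge D}\left[(1+\alpha)\sigma_j\ln j+j^{-1-\alpha}\right]\le C(1+E)\,D^{-\alpha}\ln D.$$

Both this term and $DN^{-1-\delta/200}$ are smaller than $N^{-\alpha/(1+\alpha)}$ by a power of $N$. They are therefore negligible.

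The truncated marginal $\sigma'$ satisfies $m_{\sigma'}(s)\le js+E/f_j$ whenever $f_j>0$. For $s\le\epsilon_N$, choose $j=\lceil(E/s)^{1/(1+\alpha)}\rceil$ to get

$$m_{\sigma'}(s)\le CE^{1/(1+\alpha)}s^{\alpha/(1+\alpha)}.$$

Summing over the dyadic values of $s$ in Definition 2 gives

$$\Theta_N(\sigma')\le CE^{1/(1+\alpha)}\epsilon_N^{\alpha/(1+\alpha)},$$

with $C$ depending only on $H$. Theorem 3 completes the proof. ∎
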